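# Optimal pair weights in Gehan-type estimation for the accelerated failure time model with clustered and censored data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Weighting the Gehan objective function by cluster size improves estimates of cluster-level effects but can worsen estimates of within-cluster effects. We ask what can be achieved by arbitrary nonnegative, covariate-dependent weights on pairs of observations from different clusters. Such weights keep the objective function convex and leave the within-cluster dependence unspecified. Under conditionally independent censoring, with continuous covariates or a single covariate, we obtain an exact dual formula for the infimum of the asymptotic variance of every contrast. The answer becomes explicit under homogeneous censoring, meaning that all observations have the same censoring distribution on the residual scale, as in uncensored data. Let $R$ be the within-cluster correlation matrix of the Gehan scores. Pair weights then approach the generalized estimating equations bound for every covariate design if and only if $R^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. In that case they also approach the optimal variance under a bound on the influence of the covariates. Otherwise we find the exact worst-case efficiency for one covariate, which can be arbitrarily small. Without homogeneity, if the covariates are continuous and censoring depends only on an observation's own covariates, we show that comparing near neighbours reduces the covariance matrix except under an explicit condition.

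## 1 Introduction

The Gehan estimator is the usual rank estimator for the accelerated failure time (AFT) model, largely because it minimizes a convex function (Fygenson and Ritov 1994). It remains valid for clustered data under a marginal model (Lee et al. 1993; Jin et al. 2006), but it makes no use of the within-cluster correlation. Fu et al. (2020) multiplied the comparison of member $k$ of cluster $i$ with member $l$ of cluster $j$ by $\omega_i\omega_jh_{ik}h_{jl}$. Here $\omega_i=\{1+(n_i-1)\rho\}^{-1}$ accounts for correlation (Wang and Zhao 2008), and $h_{ik}$ downweights outlying covariates (Naranjo and Hettmansperger 1994; Heller 2007). In their simulations the weights $\omega_i$ helped a cluster-level covariate and hurt a within-cluster covariate, and they left the optimal use of the correlations for further work.

Other methods change the form of the estimator. Wang and Fu (2011) combined between- and within-cluster estimators; comparisons within a cluster need a symmetry of the joint error distribution that the marginal model does not provide. Fu and Wang (2012), for uncensored ranks, and Chiou et al. (2014), for censored least squares, used generalized estimating equations (GEE; Liang and Zeger 1986). This gives up the convex pairwise objective function. General pair weights go back to Sievers (1983), for independent uncensored errors, where constant weights are already optimal. To our knowledge, the efficiency that pair weights can reach with clustered data has not been determined.

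In this paper, we ask whether the trade-off observed by Fu et al. (2020) is a cost of convexity or only of the product form of their weights. Under homogeneous censoring and nonnegative exchangeable correlation, it is only a cost of the product form. The weight $\omega_i$ is the row sum of $R^{-1}$, and the off-diagonal entries of $R^{-1}$ can be restored by extra comparisons between different clusters with similar designs. For general $R$ convexity does have a cost, and we characterize when this happens.

Several ideas come from elsewhere. Feng et al. (2024) determined the cost of convexity in the residual direction, by optimizing the loss for independent errors; we fix the loss and optimize in the covariate direction. Nonnegative combinations of pair differences are dual to monotone vector fields, a fact used by Bouchitté et al. (2019) to describe the loads that a cable network can carry. Our matrix condition is the criterion of Beurling and Deny (1958) for contractions to reduce a quadratic form. The bounded-influence problem is of the type treated in Hampel et al. (1986).

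Section 2 defines the estimators and states the results. Section 3 applies them to the simulation design of Fu et al. (2020), and Section 4 discusses their limits. The proofs are in the Appendices.

## 2 Pair-weighted estimating functions

### 2.1 The AFT model

Member $k$ of cluster $i$ has failure time $T_{ik}$, censoring time $C_{ik}\le\infty$ and covariates $X_{ik}\in\mathbb R^p$, with
$$\log T_{ik}=X_{ik}^{\rm T}\beta_0+\epsilon_{ik},\qquad k=1,\dots,n_i;\quad i=1,\dots,N.$$
Put $\Delta_{ik}=I(T_{ik}\le C_{ik})$ and $e_{ik}(\beta)=\log(T_{ik}\wedge C_{ik})-X_{ik}^{\rm T}\beta$. Write $e_{ik}=e_{ik}(\beta_0)$, $O_{ik}=(e_{ik},\Delta_{ik})$ and $\tilde C_{ik}=\log C_{ik}-X_{ik}^{\rm T}\beta_0$. We drop $i$ for a generic cluster, whose $n\times p$ design matrix is $\mathbf X$.

The *label* of member $k$ is $u_k=(\mathbf X,k)$. Define a finite measure $\nu$ on labels by $\int g\,d\nu=E\sum_{k=1}^ng(u_k)$. For labels $u,u'$, let $x,x'$ be the covariates of the labelled members, and let $d=x-x'$. Unmarked integrals $\int$ and $\iint$ are taken with respect to $\nu$ and $\nu\otimes\nu$. A function of labels is identified with the vector or matrix whose $k$th row is its value at $u_k$.

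For $u=(\mathbf X,k)$ let $\bar G_u(t)=P(\tilde C_k\ge t\mid\mathbf X)$. With $F=1-\bar F$ the error distribution function, define
$$\xi(O;u')=\Delta\bar F(e)\bar G_{u'}(e)-\int_{-\infty}^e\bar G_{u'}\,dF .$$
This is the expected Gehan comparison of an observation $O=(e,\Delta)$ with an independent observation of label $u'$, so $|\xi|\le1$. We call $\xi_k=\xi(O_k;u_k)$ the Gehan score. Let $R=R(\mathbf X)$ be the conditional correlation matrix of $(\xi_1,\dots,\xi_n)$.

Conditions C1–C3 are assumed throughout, and the others only where stated.

C1. The clusters are independent and identically distributed, $n$ is bounded, $E\|\mathbf X\|^2<\infty$, and $x$ is not concentrated on an affine hyperplane.

C2. Given $\mathbf X$, the vector of errors is independent of the vector of censoring times. Each $\epsilon_k$ has conditional distribution $F$, with a bounded continuous density $f$.

C3. Each $\bar G_u$ is continuous on $\mathbb R$, and $P(\Delta_k=1\mid\mathbf X)>0$.

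C4. Under $\nu$, $x$ has a Lebesgue density $\pi$.

C5. $\bar G_u$ depends on $u$ only through $x$.

C6. $\bar G_u$ does not depend on $u$, and the eigenvalues of $R$ are bounded away from zero.

The first part of C6 is what we call homogeneous censoring. It holds without censoring, in which case $R$ is the Spearman matrix of the errors. It also holds when $\log C$ follows the same regression as $\log T$. A further case is $\beta_0=0$ with a common censoring distribution, the usual setting for Pitman efficiencies.

### 2.2 Pair weights under general censoring

A *pair weight* is a bounded measurable function $w(u,u')=w(u',u)\ge0$. Let $\hat\beta_w$ minimize the convex function
$$L_w(\beta)=N^{-2}\sum_{i\ne j}\sum_{k=1}^{n_i}\sum_{l=1}^{n_j}w(u_{ik},u_{jl})\,\Delta_{ik}\{e_{jl}(\beta)-e_{ik}(\beta)\}^+ .$$
The Gehan estimator has $w=1$. With their estimated constants replaced by limits, the weights of Fu et al. (2020) have the form $w=a(u)a(u')$ with $a=\omega(n)h(x)$.

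For independent residuals $e,e'$ with labels $u,u'$, let $\kappa(u,u')=E(f\bar G_u)(e')+E(f\bar G_{u'})(e)$. This function is bounded, and $\kappa\ge2\int_{\mathbb R} f^2\bar G_u\bar G_{u'}\,dt>0$ by C3. Define
$$\psi_w=\sum_{k=1}^n\int w(u_k,u')(X_k-x')\,\xi(O_k;u')\,d\nu(u'),\qquad D_w=\frac12\iint w\kappa\,dd^{\rm T}.$$
Call $w$ *regular* if $D_w$ is nonsingular, and then put $\Sigma_w=D_w^{-1}E(\psi_w\psi_w^{\rm T})D_w^{-1}$. The weight $w=1$ is regular. Infima over $w$ below are over regular weights.

**Theorem 1.** *If $w$ is regular, then $\sqrt N(\hat\beta_w-\beta_0)\to N(0,\Sigma_w)$ in distribution. The limit is unchanged if $w$ is a finite nonnegative combination of fixed pair weights and the coefficients are replaced by consistent nonnegative estimates.*

For a square-integrable function $\eta$ of one cluster's data and $u=(\mathbf X,k)$, put
$$m_\eta(u,u')=E\{\eta\,\xi(O_k;u')\mid\mathbf X\},\qquad M_\eta(u,u')=m_\eta(u,u')-m_\eta(u',u).$$
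For $b,c\in\mathbb R^p$ define, with $\inf\emptyset=\infty$,
$$\mathcal I(b,c)=\inf\big\{E\eta^2:\ \gamma^{\rm T}c=1,\ \ (M_\eta-\kappa\,\gamma^{\rm T}d)\,b^{\rm T}d\ge0\ \text{ a.e.}\big\},$$
where the infimum is over $\eta$ and $\gamma\in\mathbb R^p$.

**Theorem 2.** *Suppose that $p=1$ or that C4 holds. For every $c\ne0$,*
$$\inf_wc^{\rm T}\Sigma_wc=1\Big/\sup_{b:\,b^{\rm T}c>0}\mathcal I(b,c).$$

Let $\Pi$ be the orthogonal projection, applied to each coordinate, onto the $L^2$ closure of the variables $\sum_kA(u_k)\xi_k$ with $A$ bounded and $\nu(A\mid x)=0$.

**Theorem 3.** *Under C4 and C5, for every regular $w$ there are pair weights $w_m\ge w$ such that*
$$\Sigma_{w_m}\to\Sigma_w-D_w^{-1}E\{(\Pi\psi_w)(\Pi\psi_w)^{\rm T}\}D_w^{-1}.$$
*The subtracted matrix is zero if and only if $E(\xi_k\psi_w\mid\mathbf X)$ is $\nu$-almost everywhere a function of $x$ alone.*

Theorem 1 is routine and serves to define the problem, which Theorem 2 solves. The quantity $\mathcal I(b,c)$ is the least squared norm of a perturbation that moves every pair comparison, in the order given by $b^{\rm T}x$, at least as far as some shift of $\beta$ that changes $c^{\rm T}\beta$ by one.

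Theorem 3 shows that control variates cost nothing in convexity. The added weights, given in (8) below, compare members of different clusters whose own covariates nearly agree. In the limit they change $\psi_w$ without changing $D_w$.

### 2.3 Efficient weights under homogeneous censoring

Assume C6. Then $\kappa$ and $\sigma^2=E(\xi_k^2\mid\mathbf X)$ are constants; put $\tau^2=\sigma^2/\kappa^2$. A weight now acts only through its *instrument* $Z_w(u)=\int w(u,u')\,d\;d\nu(u')$, since
$$\psi_w=\sum_kZ_w(u_k)\xi_k,\qquad D_w=\kappa\int Z_wx^{\rm T},\qquad\int Z_w=0. \tag{1}$$

Consider all instruments $Z\in L^2(\nu)$ with $\int Z=0$, whether or not they come from a weight. Call $Z$ *normalized* if $\int Zx^{\rm T}=I_p$. Its sandwich covariance matrix is then $\tau^2E(Z^{\rm T}RZ)$. By the Cauchy–Schwarz inequality, the smallest such matrix is the *GEE bound*
$$\Sigma^*=\tau^2J^{-1},\qquad J=E(Z^{*\rm T}RZ^*),\qquad Z^*=R^{-1}(\mathbf X-\mathbf 1\mu^{*\rm T}),$$
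where $\mu^*$ is determined by $\int Z^*=0$. In particular $\Sigma_w\succeq\Sigma^*$ for all regular $w$.

Under C6, the formula of Theorem 2 becomes
$$\frac{\tau^2}{\inf_wc^{\rm T}\Sigma_wc}=\sup_{b^{\rm T}c>0}\ \inf_{\gamma,\,g}\ E\{(\mathbf X\gamma+g)^{\rm T}R^{-1}(\mathbf X\gamma+g)\}, \tag{2}$$
where $\gamma^{\rm T}c=1$ and $g\in L^2(\nu)$ satisfies $\{g(u)-g(u')\}b^{\rm T}d\ge0$ a.e. Restricting $g$ to constants gives the GEE bound. Convexity therefore costs exactly as much as a nuisance term that is monotone in one index $b^{\rm T}x$, with the index chosen by the statistician.

Robustness can be treated at the same time. For regular $w$ put $\bar Z_w=(\int Z_wx^{\rm T})^{-1}Z_w$. Member $k$ contributes $-\kappa^{-1}\bar Z_w(u_k)\xi_k$ to the influence function, so $\|\bar Z_w\|_\infty$ measures sensitivity to outlying covariates. Let $B_0<\infty$ be the infimum of $\|Z\|_\infty$ over normalized instruments. For $B\in(B_0,\infty]$, let $Z^B$ minimize $E\,{\rm tr}(Z^{\rm T}RZ)$ among normalized instruments with $\|Z\|_\infty\le B$, and let $\Sigma^B$ be its covariance matrix. Thus $\Sigma^\infty=\Sigma^*$.

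Call a symmetric matrix $Q$ a *Dirichlet matrix* if
$$q_{kl}=-Q_{kl}\ge0\quad(k\ne l),\qquad r_k=\sum_lQ_{kl}\ge0 .$$
We set $q_{kk}=0$. The inverse of an exchangeable correlation matrix with $0\le\rho<1$ is a Dirichlet matrix. So is the inverse of a serial correlation matrix $(\rho^{|t_k-t_l|})$ with $0\le\rho<1$ and distinct times.

**Theorem 4.** *Assume C6, and let $R^{-1}$ be almost surely a Dirichlet matrix. For every $B\in(B_0,\infty]$ there are regular weights $w_m$ with*
$$\Sigma_{w_m}\to\Sigma^B,\qquad\limsup_m\|\bar Z_{w_m}\|_\infty\le B.$$
*In particular, the GEE bound is approached for all contrasts simultaneously.*

For the converse let $Q=R^{-1}$ be a fixed $n\times n$ matrix, and define
$${\rm eff}(R)=\inf\frac{y^{\rm T}Qy}{(Ty)^{\rm T}Q(Ty)}.$$
The infimum is over $y\in\mathbb R^n$ and nondecreasing 1-Lipschitz functions $T$ with $T(0)=0$, applied to each coordinate, such that $Ty\ne0$.

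**Theorem 5.** *Assume C6, with $p=1$, $n$ fixed, and $(\epsilon_k,\tilde C_k)_{k\le n}$ independent of $\mathbf X$ with a fixed joint law.*

*(a) The infimum of $\Sigma^*/\inf_w\Sigma_w$ over all designs satisfying C1 equals ${\rm eff}(R)$.*

*(b) ${\rm eff}(R)=1$ if and only if $R^{-1}$ is a Dirichlet matrix.*

*(c) If some partial correlation $\theta=-Q_{kl}/(Q_{kk}Q_{ll})^{1/2}$, $k\ne l$, is negative, then ${\rm eff}(R)\le1-\theta^2$. Equality holds when $n=2$.*

Theorems 4 and 5 together give the characterization stated in the abstract. The loss can be severe even with nonnegative correlations. If $n=3$, $R_{12}=R_{23}=\rho$ and $R_{13}=0$, then ${\rm eff}(R)\le(1-2\rho^2)/(1-\rho^2)^2$, which tends to zero as $\rho\uparrow2^{-1/2}$. Every $3\times3$ correlation matrix is a Spearman matrix (Devroye and Letac 2015), so this case occurs.

The loss depends on the design, however, and Theorem 3 removes it for a large class of designs.

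**Corollary 1.** *Assume C4 and C6. If $\nu(Z^*\mid x)$ is affine in $x$, then $\Sigma^*$ is a limit of matrices $\Sigma_w$. This applies to every $R$ that depends only on $n$, provided that the rows of $\mathbf X$ are jointly normal given $n$ with one common marginal law.*

The weights in Theorem 4 are explicit. Appendix D shows that $Z^B$ is built from $Q=(R+\Lambda)^{-1}$, where $\Lambda(\mathbf X)$ is a nonnegative diagonal matrix that vanishes when $B=\infty$, and that $Q$ is again a Dirichlet matrix. For $u=(\mathbf X,k)$ and $u'=(\mathbf X',l)$ the construction is as follows.

Step 1. Set $w_m=0$ unless both designs lie in $\Omega_m=\{\|\mathbf X\|\le m\}$.

Step 2. Divide $\Omega_m$ into finitely many cells, on each of which $n$ is constant and $\mathbf X$ and $Q$ vary by at most $m^{-2}$. Discard cells of probability zero. Let $q^S$ be the value of $q$ at a point of cell $S$.

Step 3. With $\bar r_m=E(\sum_kr_k;\Omega_m)$, set
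$$w_m(u,u')=\frac{r_k(\mathbf X)\,r_l(\mathbf X')}{\bar r_m}+\sum_S\frac{q^S_{kl}}{P(S)}\,I(\mathbf X\in S,\ \mathbf X'\in S). \tag{3}$$

For exchangeable $R$, put $h_k=(1-\rho)/(1-\rho+\Lambda_{kk})\in(0,1]$. The Sherman–Morrison formula gives
$$r_k=\omega h_k,\qquad q_{kl}=\frac{\rho}{1-\rho}\,\omega h_kh_l\ \ (k\ne l),\qquad\omega=\Big\{1+\Big(\sum_lh_l-1\Big)\rho\Big\}^{-1}.$$
The first term of (3) thus has the product form $\omega_i\omega_jh_{ik}h_{jl}$ of Fu et al. (2020), with the cluster size replaced by $\sum_lh_l$. The second term is what their weights lack. It compares member $k$ of a cluster with member $l\ne k$ of another cluster of similar design.

When $R$ is exchangeable and $B=\infty$, (3) depends only on $\rho$ and the cell probabilities. By Theorem 1, consistent estimates of these may be substituted.

## 3 Efficiency studies

In the uncontaminated design of Fu et al. (2020), $n$ is uniform on $\{3,\dots,10\}$. The first covariate is standard normal and constant within a cluster. The second is standard normal and independent across members. We first keep their censoring, which satisfies C5 but not C6.

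**Corollary 2.** *In this design let $\beta_0=(1.2,1.5)^{\rm T}$, let the errors be exchangeable normal with correlation in $(0,1)$, and let the censoring times be independent and uniform on $(0,t_0)$. Let covariates, errors and censoring times be mutually independent. For every weight $a(u)a(u')$ with bounded $a=\omega(n)h(x)>0$, the reduction in Theorem 3 is nonzero.*

Next assume C6, with exchangeable score correlation $\rho\ge0$. Consider any weight of the same product form with $h$ even in $x_2$. Then $D_w$ is diagonal, and the second coordinates of $Z_w$ are uncorrelated across members. Hence
$$(\Sigma_w)_{22}=\tau^2\,\frac{\int Z_{w,2}^2}{(\int Z_{w,2}\,x_2)^2}\ge\frac{\tau^2}{En},$$
and the right side is the Gehan variance. No such weight improves the within-cluster coefficient.

With $\omega=\{1+(n-1)\rho\}^{-1}$, formula (1) gives the following variances, divided by $\tau^2$.

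| Weights | $\beta_1$ | $\beta_2$ |
|---|---|---|
| Gehan | $E(n/\omega)/(En)^2$ | $1/En$ |
| $\omega_i\omega_j$ | $1/E(n\omega)$ | $E(n\omega^2)/\{E(n\omega)\}^2$ |
| Limit of (3), $B=\infty$ | $1/E(n\omega)$ | $1/E\{(n-1)/(1-\rho)+\omega\}$ |

Relative to the Gehan estimator, these take the following values.

| $\rho$ | $\omega_i\omega_j$: $\beta_1$ | $\omega_i\omega_j$: $\beta_2$ | (3): $\beta_1$ | (3): $\beta_2$ |
|---|---|---|---|---|
| 0.5 | 0.92 | 1.11 | 0.92 | 0.58 |
| 0.8 | 0.90 | 1.14 | 0.90 | 0.23 |

The figures for $\omega_i\omega_j$ resemble the simulated ratios 0.91 and 1.11 in Table 1 of Fu et al. (2020), for $N=100$, error correlation 0.5 and 15% censoring. The weights (3) keep the whole gain for $\beta_1$ and replace the loss for $\beta_2$ by a much larger gain.

## 4 Discussion

Under homogeneous censoring and the usual positive correlation structures, one convex pairwise objective function can use the correlation as well as GEE does, with or without a bound on the influence. It needs no comparison within a cluster. If the working correlation is wrong, the weights lose efficiency, but Theorem 1 still applies.

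The results have three limits. First, the optima are infima over fixed weights. A diagonal argument gives a single estimator attaining each of them when $m$ grows slowly enough with $N$, but we give no rate and have not studied finite samples. Second, $\Sigma^*$ is the bound for linear combinations of Gehan scores and not the semiparametric information bound. Third, Theorems 4 and 5 need C6, which typically fails when $\beta_0\ne0$ and censoring is independent of the covariates. Theorems 1–3 cover that case under their stated conditions, but we do not have closed-form optimal weights for it.

## Appendix A: Proof of Theorem 1

We use the convexity lemma of Hjort and Pollard (1993). If convex random functions equal $s^{\rm T}U_N+\frac12s^{\rm T}Ds+o_p(1)$ for each $s$, with $D$ positive definite and $U_N=O_p(1)$, then their minimizers equal $-D^{-1}U_N+o_p(1)$.

Fix $s$. For a pair $(ik,jl)$ put $y=e_{jl}-e_{ik}$, $d=X_{ik}-X_{jl}$ and $a=N^{-1/2}d^{\rm T}s$. Let $\varrho=(y+a)^+-y^+-aI(y>0)$, so that $0\le\varrho\le|a|I(|y|\le|a|)$. Then
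$$N\{L_w(\beta_0+N^{-1/2}s)-L_w(\beta_0)\}=s^{\rm T}U_N+N^{-1}\sum_{i\ne j}W_{ij}, \tag{4}$$
where $W_{ij}=\sum_{k,l}w\Delta_{ik}\varrho$ and
$$U_N=N^{-3/2}\sum_{i<j}\sum_{k,l}w\,d\,\{\Delta_{ik}I(e_{jl}>e_{ik})-\Delta_{jl}I(e_{ik}>e_{jl})\}.$$

Given cluster $i$ and $\mathbf X_j$, the term in braces has mean $\xi(O_{ik};u_{jl})$. Moreover,
$$E\{\xi(O;u')\mid u\}=\int_{\mathbb R}\bar G_u\bar F\bar G_{u'}\,dF-\int_{\mathbb R}\bar G_{u'}\bar F\bar G_u\,dF=0.$$
The kernel of $U_N$ is square-integrable. Hoeffding's projection therefore gives $U_N=N^{-1/2}\sum_i\psi_{w,i}+o_p(1)$, which is asymptotically $N(0,E\psi_w\psi_w^{\rm T})$.

Given the labels, let $H(t)=P(\Delta=1,\ e<e'+t)$. Its derivative $H'(t)=E(f\bar G_u)(e'+t)$ is continuous and at most $\sup f$. Since $E(\Delta\varrho\mid u,u')=\int_0^a\{H(t)-H(0)\}\,dt$, dominated convergence and the symmetry of $w$ give $N\,EW_{12}\to\frac12s^{\rm T}D_ws$.

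Also $P(\Delta=1,|y|\le|a|\mid u,u')\le\min(1,2|a|\sup f)$, so $N\,EW_{12}^2\to0$. Only $O(N^3)$ covariances between the $W_{ij}$ are nonzero, so the last term of (4) has variance $O(N\,EW_{12}^2)=o(1)$. The lemma now applies.

Expansion (4) is linear in $w$, which proves the statement on estimated coefficients. Including the terms $i=j$, as Fu et al. (2020) do, changes (4) by $O(N^{-3/2}\sum_i\|\mathbf X_i\|)=o_p(1)$. $\Box$

## Appendix B: Proof of Theorem 2

Symmetrizing in $(u,u')$ gives, for every pair weight $w$,
$$E(\eta\,b^{\rm T}\psi_w)-\gamma^{\rm T}D_wb=\frac12\iint w\,(M_\eta-\kappa\,\gamma^{\rm T}d)\,b^{\rm T}d. \tag{5}$$

*Lower bound.* Let $w$ be regular and $b=D_w^{-1}c$. Then $b^{\rm T}c>0$ and $c^{\rm T}\Sigma_wc=\|b^{\rm T}\psi_w\|_2^2$. If $(\eta,\gamma)$ is feasible for $\mathcal I(b,c)$, then (5) gives $E(\eta\,b^{\rm T}\psi_w)\ge\gamma^{\rm T}c=1$. By the Cauchy–Schwarz inequality, $c^{\rm T}\Sigma_wc\ge1/\mathcal I(b,c)$.

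*Upper bound.* Fix $b$ with $b^{\rm T}c>0$. Define the sublinear function
$$s(y)=\inf\{\|b^{\rm T}\psi_w\|_2:\ D_wb=y\},$$
where $w$ ranges over all pair weights, regular or not.

We claim that $s$ is finite on $\{y:b^{\rm T}y>0\}$. Suppose that $\gamma^{\rm T}D_wb\ge0$ for all $w$. Since $\kappa>0$, we have $(\gamma^{\rm T}d)(b^{\rm T}d)\ge0$ a.e. Under C4 the density of $d$ is positive near the origin, so $\gamma$ is a nonnegative multiple of $b$. The same conclusion holds for $p=1$ by C1. Hence the convex cone $\{D_wb\}$ has closure $\{y:b^{\rm T}y\ge0\}$, and it contains the interior of this set. This proves the claim, and $s$ is continuous at $c$.

For small $t>0$, choose $w_t$ with
$$D_{w_t}b=c-tD_1b,\qquad\|b^{\rm T}\psi_{w_t}\|_2\le s(c-tD_1b)+t.$$
The weight $w_t+t$ is regular and satisfies $D_{w_t+t}b=c$. Letting $t\to0$ shows that
$$\inf_wc^{\rm T}\Sigma_wc\le s(c)^2. \tag{6}$$

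It remains to show that $s(c)^2\le1/\mathcal I(b,c)$, and we may assume $s(c)>0$. Let $\gamma$ be a subgradient of $s$ at $c$. By homogeneity, $\gamma^{\rm T}c=s(c)$ and $\gamma^{\rm T}D_wb\le\|b^{\rm T}\psi_w\|_2$ for all $w$.

Thus the convex cone $\{(b^{\rm T}\psi_w,\gamma^{\rm T}D_wb)\}$ in $L^2\times\mathbb R$ is disjoint from the open convex cone $\{(\zeta,t):t>\|\zeta\|_2\}$. Separating the two gives an $\eta$ with $\|\eta\|_2\le1$ for which (5) is nonnegative for all $w$. The function multiplying $w$ in (5) is symmetric and integrable. Taking $w$ to be the indicator of the set where it is negative shows that it is nonnegative a.e.

So $(\eta,\gamma)/s(c)$ is feasible, and $\mathcal I(b,c)\le s(c)^{-2}$. Together with (6), this proves the theorem.

*Proof of (2).* Under C6, $m_\eta(u,u')=m(u)=E(\eta\xi_k\mid\mathbf X)$. For a prescribed $m\in L^2(\nu)$, the least value of $E\eta^2$ is $\sigma^{-2}E(m^{\rm T}R^{-1}m)$. It is attained at $\eta=\sigma^{-2}m^{\rm T}R^{-1}(\xi_1,\dots,\xi_n)^{\rm T}$. Writing $m=\kappa(x^{\rm T}\gamma+g)$ turns the constraint into $\{g(u)-g(u')\}b^{\rm T}d\ge0$. $\Box$

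## Appendix C: Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3.* Let $A$ take values in $\mathbb R^p$, with $\|A\|\le a$ and $\nu(A\mid x)=0$. We construct pair weights $w^\delta$ such that, as $\delta\to0$,
$$D_{w^\delta}\to0,\qquad\psi_{w^\delta}\to\sum_kA(u_k)\xi_k\ \text{ in }L^2. \tag{7}$$

Let $\varphi$ be the uniform density on the centred ball of radius $\ell=(p+2)^{1/2}$. It has mean zero and covariance matrix $I_p$. With $v=d/\delta$ and $\chi(x)=I\{\pi(x)\ge\delta\}$, put
$$w^\delta(u,u')=\frac{\chi(x)\chi(x')\,\varphi(v)}{\delta^{p+1}\sqrt{\pi(x)\pi(x')}}\,\big[\{A(u)-A(u')\}^{\rm T}v+2a\ell\big]. \tag{8}$$
This function is symmetric, bounded and nonnegative. Substituting $x'=x-\delta v$ gives
$$\|D_{w^\delta}\|\le C\delta\int\!\!\int\varphi(v)\sqrt{\pi(x)\pi(x-\delta v)}\,dx\,dv\le C\delta\,En.$$

For a function $g$ on $\mathbb R$ let $\Xi(g)=\Delta\bar F(e)g(e)-\int_{-\infty}^eg\,dF$. This is linear in $g$, and $E\{\Xi(g)^2\mid u\}\le4\int_{\mathbb R} g^2\,dF$. By C5 we may define $\Phi(x,t)=\sqrt{\pi(x)}\,\bar G_x(t)$ and $\Phi_\delta=\chi\Phi$. Both belong to $L^2(dx\,dF)$, and $\Phi_\delta\to\Phi$ in that space.

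Integrating over $u'$ with $x'$ fixed removes $A(u')$ from (8). The contribution of a member with label $u$ to $\psi_{w^\delta}$ is therefore
$$\frac{\chi(x)}{\sqrt{\pi(x)}}\int\varphi(v)\,v\,\{A(u)^{\rm T}v+2a\ell\}\ \Xi\{\Phi_\delta(x-\delta v,\cdot)\}\,dv .$$
If $\Phi_\delta(x-\delta v,\cdot)$ is replaced by $\Phi(x,\cdot)$, this becomes $\chi(x)A(u)\xi_k$. By Jensen's inequality, the mean squared error of the replacement, integrated over $u$, is at most
$$C\int\varphi(v)\,\|\Phi_\delta(\cdot-\delta v,\cdot)-\Phi\|^2_{L^2(dx\,dF)}\,dv .$$
This tends to zero because translation is continuous in $L^2$. Since $\chi\to1$ $\nu$-a.e. and $n$ is bounded, (7) follows.

By linearity, $\Sigma_{w+w^\delta}\to D_w^{-1}{\rm Cov}\{\psi_w+\sum_kA(u_k)\xi_k\}D_w^{-1}$. Let $\sum_kA(u_k)\xi_k$ approach $-\Pi\psi_w$ and take a diagonal sequence to obtain the stated limit.

Finally, $\Pi\psi_w=0$ if and only if $u_k\mapsto E(\xi_k\psi_w\mid\mathbf X)$ is orthogonal in $L^2(\nu)$ to every bounded $A$ with $\nu(A\mid x)=0$. This holds exactly when it is a function of $x$. $\Box$

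*Proof of Corollary 1.* Let $\bar x$ be the $\nu$-mean of $x$, so that the Gehan instrument is $Z_1=(En)(x-\bar x)$. Since $\int Z^*=0$, we have $\nu(Z^*\mid x)=H(x-\bar x)$ for a matrix $H$. It is nonsingular because $\int Z^*x^{\rm T}=J$.

The function $A=(En)H^{-1}Z^*-Z_1$ has $\nu(A\mid x)=0$, so it is an $L^2$ limit of bounded functions with this property. By (7) there are weights whose $\psi$ tends to $(En)H^{-1}\sum_kZ^*(u_k)\xi_k$ and whose $D$ tends to $D_1=\kappa(En)H^{-1}J$. Their covariance matrices tend to $\tau^2J^{-1}$.

In the normal case $E\{Z^*(u_k)\mid X_k,n\}$ is affine in $X_k$, and the law of $(n,k)$ given $x$ does not depend on $x$. So $\nu(Z^*\mid x)$ is affine. $\Box$

*Proof of Corollary 2.* Write $\psi_w=\sum_l\psi^{(l)}$ as the sum of the members' contributions. For $l\ne k$, let $\Gamma$ be the second coordinate of $E(\xi_k\psi^{(l)}\mid\mathbf X)$. It depends only on $(n,X_k,X_l)$. The $X_{l2}$ are independent, so if the reduction were zero, $\Gamma$ would be a.e. constant in $X_{l2}$.

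We have $|\xi(O_l;u')|\le\Delta_l+F(\tilde C_l)$, and the right side has conditional mean at most $2F(\log t_0-X_l^{\rm T}\beta_0)$. Hence $\Gamma\to0$ as $X_{l2}\to+\infty$, and the constant would be zero.

As $X_{l2}\to-\infty$, member $l$ becomes uncensored. By dominated convergence, $\Gamma/\{a(u_l)X_{l2}\}\to E\{\zeta_1(\epsilon_k)\zeta_2(\epsilon_l)\}$, where
$$\zeta_1(t)=\bar F(t)\bar G_{u_k}(t)^2-\int_{-\infty}^t\bar G_{u_k}^2\,dF,\qquad\zeta_2(t)=\int a(u')\,\xi\{(t,1);u'\}\,d\nu(u').$$
Both functions are bounded, nonincreasing and nonconstant, with mean zero under $F$. Such functions of two positively correlated normal variables have positive covariance. So $\Gamma\ne0$ for all sufficiently negative $X_{l2}$, a contradiction. $\Box$

## Appendix D: Proof of Theorem 4

The following closure property is known in the theory of inverse M-matrices (Dellacherie et al. 2014). We include a proof.

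*Lemma 1.* If $R$ is positive definite, $R^{-1}$ is a Dirichlet matrix and $\Lambda$ is nonnegative and diagonal, then $(R+\Lambda)^{-1}$ is a Dirichlet matrix.

*Proof.* It suffices to add $\lambda\ge0$ to the $k$th diagonal entry. With $Q=R^{-1}$ and $t=\lambda/(1+\lambda Q_{kk})$, the new inverse has entries $Q_{jl}-tQ_{jk}Q_{kl}$ and row sums $r_j-tQ_{jk}r_k$. Row $k$ and column $k$ are multiplied by $1-tQ_{kk}>0$. The other off-diagonal entries cannot increase, and the other row sums cannot decrease. $\Box$

*The optimal instrument.* We show that
$$Z^B=Q(\mathbf X-\mathbf 1\mu^{\rm T})K,\qquad Q=(R+\Lambda)^{-1}, \tag{9}$$
for a measurable nonnegative diagonal $\Lambda(\mathbf X)$, a vector $\mu$ and a positive definite matrix $K$. For $B=\infty$ take $\Lambda=0$, $\mu=\mu^*$ and $K=J^{-1}$.

Let $B<\infty$. By C6 the criterion is a squared Hilbert norm, so it has a unique minimizer $Z=Z^B$ on the closed convex feasible set. Regard the minimum as a convex function of the prescribed values of $(\int Z,\int Zx^{\rm T})$. It is finite near $(0,I_p)$. Indeed, some normalized instrument has $\|Z\|_\infty<B$, and by C1 bounded functions $Z$ produce every value of this pair.

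A subgradient at $(0,I_p)$ supplies a matrix $K$ and a vector $k_0$ such that $Z$ minimizes
$$E\Big\{\tfrac12{\rm tr}(Z^{\rm T}RZ)-\sum_kZ_k^{\rm T}(KX_k-k_0)\Big\}$$
subject only to $\|Z_k\|\le B$, where $Z_k=Z(u_k)$. This problem can be solved separately for each $\mathbf X$. Its optimality conditions are
$$\sum_lR_{kl}Z_l+\Lambda_{kk}Z_k=KX_k-k_0,\qquad\Lambda_{kk}\ge0.$$
Multiply on the right by $Z_k^{\rm T}$, sum over $k$ and take expectations. Because $Z$ is normalized, we get $K=E\{Z^{\rm T}(R+\Lambda)Z\}$, which is symmetric and positive definite. Setting $\mu=K^{-1}k_0$ gives (9).

*The weights.* By Lemma 1, $Q$ is a Dirichlet matrix. It is bounded, since $0\prec Q\preceq R^{-1}$. Hence the cells in Step 2 exist, and (3) is a pair weight. Put $Y=K^{-1}Z^B$. By (9),
$$Y(u_k)=r_k(X_k-\mu)+\sum_lq_{kl}(X_k-X_l),$$
and $\int Y=0$ gives $\mu=E(\sum_kr_kX_k)/E(\sum_kr_k)$.

Let $\mu_m$ be the same ratio with both expectations restricted to $\Omega_m$, so that $\mu_m\to\mu$. Integrating (3) gives, for $\mathbf X$ in cell $S$,
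$$Z_{w_m}(u_k)=r_k(X_k-\mu_m)+\sum_lq^S_{kl}\{X_k-E(X_l\mid S)\},$$
and $Z_{w_m}=0$ outside $\Omega_m$. By Step 2,
$$\|Z_{w_m}-YI_{\Omega_m}\|_\infty\le C(\|\mu_m-\mu\|+m^{-1})\to0 .$$
Thus $Z_{w_m}\to Y$ in $L^2(\nu)$ and $\int Z_{w_m}x^{\rm T}\to K^{-1}$, so $w_m$ is regular for large $m$. It follows that $\bar Z_{w_m}\to Z^B$ in $L^2(\nu)$, and hence $\Sigma_{w_m}\to\Sigma^B$. For finite $B$ the function $Y$ is bounded, and the uniform estimate gives $\limsup\|\bar Z_{w_m}\|_\infty\le B$. $\Box$

## Appendix E: Proof of Theorem 5

Write $\|y\|_Q^2=y^{\rm T}Qy$. For $p=1$, formula (2) and the definition of $J$ give
$$\frac{\Sigma^*}{\inf_w\Sigma_w}=\frac{\inf_gE\|\mathbf X+g\|_Q^2}{J},\qquad J=\min_\mu E\|\mathbf X-\mu\mathbf 1\|_Q^2,$$
where $\{g(u)-g(u')\}(x-x')\ge0$ a.e.

(a) Take such a $g$ and put $y=x+g$. The inequality $(x-x')(y-y')\ge(x-x')^2$ holds a.e., and hence for any two points in the support of the law of $(x,y)$. On this support $x$ is therefore a nondecreasing 1-Lipschitz function of $y$. Extend it to such a function $T_0$ on $\mathbb R$, and put $T=T_0-T_0(0)$. Then
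$$E\|\mathbf X+g\|_Q^2\ge{\rm eff}(R)\,E\|\mathbf X-T_0(0)\mathbf 1\|_Q^2\ge{\rm eff}(R)\,J.$$

Conversely, fix $y$ and $T$ with $Ty\ne0$. Let $\mathbf X=Ty$ with probability $t\in(0,1)$, and $\mathbf X=0$ otherwise. Put $g=y-Ty$ on the first design and $g=0$ on the second. Both $T(s)$ and $s-T(s)$ are nondecreasing and vanish at zero, so $g$ satisfies the constraint. Now $E\|\mathbf X+g\|_Q^2=t\|y\|_Q^2$ and $J=t\|Ty\|_Q^2-O(t^2)$. Letting $t\to0$ proves (a).

(b) The identity map shows that ${\rm eff}(R)\le1$. If $Q$ is a Dirichlet matrix, then applying $T$ cannot increase any term of
$$\|y\|_Q^2=\sum_kr_ky_k^2+\sum_{k<l}q_{kl}(y_k-y_l)^2,$$
so ${\rm eff}(R)=1$.

Let $\iota_k$ be the $k$th unit vector. If $Q_{kl}>0$ for some $k\ne l$, take $y=\iota_k-(Q_{kl}/Q_{ll})\iota_l$ and $T(s)=s^+$. Then $Ty=\iota_k$, and the ratio in the definition of ${\rm eff}(R)$ is $1-Q_{kl}^2/(Q_{kk}Q_{ll})<1$.

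If $r_k<0$, put $t=-r_k/(\mathbf 1^{\rm T}Q\mathbf 1)>0$, and take $y=\iota_k+t\mathbf 1$ and $T(s)=(s-t)^+$. Again $Ty=\iota_k$, and the ratio is $1-r_k^2/(Q_{kk}\,\mathbf 1^{\rm T}Q\mathbf 1)<1$.

(c) The inequality was obtained in (b). For $n=2$, $\|y\|_Q^2$ is proportional to $y_1^2+2|\theta|y_1y_2+y_2^2$, which is at least $(1-\theta^2)\max(y_1^2,y_2^2)$. We can write $Ty=(t_1y_1,t_2y_2)$ with $t_1,t_2\in[0,1]$. Since $\|Ty\|_Q^2$ is convex in $(t_1,t_2)$, it is at most its largest value at a corner of the square. At every corner that value is at most $\|y\|_Q^2/(1-\theta^2)$. Hence ${\rm eff}(R)\ge1-\theta^2$. $\Box$
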